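# A short proof of a semilocal convergence theorem for the secant method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros, Cho and Khattri for the secant method in Banach spaces, under their Lipschitz, center-Lipschitz and smallness conditions. A single inequality, preserved at each step of the majorizing sequence, replaces their recurrent functions and covers all the cases of the theorem. One clause of the published statement is false: the solution need not be unique in the closed ball of radius $t^\star$, where $t^\star$ is the limit of the majorizing sequence. We give a counterexample and prove uniqueness for the radius $t^\star-c$, where $c$ bounds the distance between the starting points. All the other conclusions are proved as stated.

*2020 Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Secant method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz condition.

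## 1. Introduction

Let $F$ map a convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. The secant method for the equation $F(x)=0$ is the iteration

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\qquad(n\ge0),\tag{1.1}$$

where the bounded linear operator $\delta F(x,y)$ approximates the derivative of $F$. We write $\mathcal D^0$ for the interior of $\mathcal D$, and $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

The classical semilocal theory of (1.1) uses one Lipschitz constant; see Dennis [6] and Potra [11]. A second constant, centered at $x_0$, is used by Argyros [1], Argyros and Hilout [3, 4], and Argyros, Cho and Khattri [2]. The assumptions of [2] involve positive constants $\ell,\ell_0,c,\eta$ and are the following.

- **(A1)** The points $x_{-1},x_0$ lie in $\mathcal D^0$, and $\|x_0-x_{-1}\|\le c$.
- **(A2)** $F$ is Fréchet differentiable on $\mathcal D^0$, and $\delta F$ maps $\mathcal D^0\times\mathcal D^0$ into $\mathcal L(\mathcal X,\mathcal Y)$. The operator $\mathcal A=\delta F(x_{-1},x_0)$ has a bounded inverse, and $\|\mathcal A^{-1}F(x_0)\|\le\eta$.
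- **(A3)** For all $x,y,z\in\mathcal D^0$,

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(z))\|\le\ell\,(\|x-z\|+\|y-z\|),\tag{1.2}$$

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|).\tag{1.3}$$

The associated majorizing sequence starts from $t_{-1}=0$, $t_0=c$, $t_1=c+\eta$ and continues by

$$t_{n+1}=t_n+\frac{\ell\,(t_n-t_{n-2})(t_n-t_{n-1})}{1-\ell_0(t_n+t_{n-1}-c)}\qquad(n\ge1).\tag{1.4}$$

Let $\delta\in(0,1)$ be the positive root of

$$\delta(\ell+\delta\ell_0)=\ell,\tag{1.5}$$

and put

$$Q=\max\left\{\frac\eta c,\ \frac{\ell(c+\eta)}{1-\ell_0(c+\eta)}\right\}.$$

The constants in [2] satisfy the hypotheses of one of its Lemmas 2.1–2.4. Each of these sets of hypotheses includes one of the following two conditions.

- **(C1)** $\ell_0(c+\eta)<1$ and $Q\le\delta\le\dfrac{1-\ell_0c}{1+\ell_0c}$.
- **(C2)** $(\ell_0+\ell)c<1$ and $Q\le\delta_+\le\delta$, where $\delta_+$ is the positive root $s$ of $\ell_0c(1+s)^2+\ell c(1+s)=1$.

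It is also assumed there that $F$ is defined and continuous on $\overline U(x_0,t^\star)$, where $t^\star=\lim t_n$. Theorem 2.6 of [2] then asserts that (1.1) converges to a zero of $F$, with errors controlled by $\{t_n\}$. It also asserts that this zero is unique in $\overline U(x_0,t^\star)$ and, under a condition on $R$, in $U(x_0,R)$. Uniqueness in $\overline U(x_0,t^\star)$ can fail even for a quadratic polynomial (Example 3.1). We prove the theorem with this radius corrected to $t^\star-c$, which cannot be enlarged in general (Example 3.2).

The main difficulty is to control the denominator in (1.4). The proofs known to us use the method of recurrent functions [2, 3, 4]. In [2], the steps are bounded by geometric sums, which lead to a sequence of polynomials $f_k$. Consecutive polynomials are compared through an auxiliary cubic, the limit function $f_\infty$ is examined, and (C1) and (C2) are handled separately.

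Our proof needs none of these objects. We write the denominator as a sum $m_n+m_{n-1}$ and compare it term by term with

$$t_n-t_{n-2}=(t_n-t_{n-1})+(t_{n-1}-t_{n-2}).$$

The resulting inequality $\ell(t_n-t_{n-1})\le\delta m_n$ passes from $n$ to $n+1$ in one line. It also gives uniqueness in the closed ball, with no separate treatment of the degenerate case.

Majorizing sequences go back to Kantorovich [8] (see also [10]), and the operator estimates in the proof of Theorem 2.4(a) and (c) are the standard ones [2, 11]. The general idea of hypotheses that reproduce themselves after one step is also classical. It underlies Kantorovich's recurrence relations, the nondiscrete induction of Potra and Pták [12], and the work of Hernández and Rubio on the secant method [7]. Our contribution is the termwise inequality and its two uses, which we have not seen elsewhere.

## 2. Semilocal convergence of the secant method

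Put

$$\rho=\frac{1-\ell_0c}{2\ell_0},\qquad d_n=t_n-t_{n-1},\qquad m_n=\ell_0(\rho+c-t_n)\qquad(n\ge0).$$

Then $m_n+m_{n-1}=1-\ell_0(t_n+t_{n-1}-c)$, so (1.4) reads

$$d_{n+1}=\frac{\ell d_n+\ell d_{n-1}}{m_n+m_{n-1}}\;d_n,\qquad m_{n+1}=m_n-\ell_0d_{n+1}\qquad(n\ge1).\tag{2.1}$$

**Lemma 2.1.** *Suppose that*

$$\ell(c+\eta)\le\delta\big(1-\ell_0(c+\eta)\big),\qquad 2\ell\eta\le\delta\big(1-\ell_0(c+2\eta)\big).\tag{2.2}$$

*Then $\{t_n\}$ is well defined and increases to a limit $t^\star\le c+\rho$. For every $n\ge1$,*

$$0<\ell d_n\le\delta m_n,\qquad 0<d_{n+1}\le\delta d_n.\tag{2.3}$$

*Proof.* The inequalities (2.2) say that $\ell(d_1+d_0)\le\delta(m_1+m_0)$ and $\ell d_1\le\delta m_1$. By (2.1), they give (2.3) for $n=1$.

If (2.3) holds for $n$, then by (1.5)

$$(\ell+\delta\ell_0)\,d_{n+1}\le(\ell+\delta\ell_0)\,\delta d_n=\ell d_n\le\delta m_n.$$

Subtracting $\delta\ell_0d_{n+1}$ gives $0<\ell d_{n+1}\le\delta m_{n+1}$. Adding $\ell d_n\le\delta m_n$ to this shows that the next fraction in (2.1) has a positive denominator and lies in $(0,\delta]$. Hence $0<d_{n+2}\le\delta d_{n+1}$, and the induction is complete.

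Finally, $d_n>0$ and $m_n>0$ mean that $\{t_n\}$ increases and stays below $c+\rho$. □

**Lemma 2.2.** *Each of* (C1) *and* (C2) *implies* (2.2).

*Proof.* Under (C2) we have $\ell_0(c+\eta)\le\ell_0c(1+\delta_+)<1$. So in both cases $\ell_0(c+\eta)<1$ and $Q\le\delta$. This gives the first inequality in (2.2), together with $\eta\le\delta c$. By (1.5), the latter means $(\ell+\delta\ell_0)\eta\le\ell c$. Therefore

$$2\ell\eta+\delta\ell_0\eta\le\ell(c+\eta)\le\delta\big(1-\ell_0(c+\eta)\big),$$

which yields the second inequality. □

**Definition 2.3.** A triplet $(F,x_{-1},x_0)$ is *admissible* if (A1)–(A3) and (2.2) hold and $\overline U(x_0,t^\star-c)\subseteq\mathcal D^0$.

Every triplet satisfying the hypotheses of [2, Theorem 2.6] is admissible. Indeed, Lemma 2.2 gives (2.2), and $\overline U(x_0,t^\star)\subseteq\mathcal D$ implies $\overline U(x_0,t^\star-c)\subseteq\mathcal D^0$ because $c>0$.

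**Theorem 2.4.** *Let $(F,x_{-1},x_0)$ be admissible, and put $\beta=\|\mathcal A^{-1}(F'(x_0)-\mathcal A)\|$.*

(a) *The iterates* (1.1) *are well defined, lie in $\overline U(x_0,t^\star-c)$ for $n\ge0$, and converge to a zero $x^\star$ of $F$ in that ball. For all $n\ge0$,*

$$\|x_n-x_{n-1}\|\le t_n-t_{n-1},\qquad\|x_n-x^\star\|\le t^\star-t_n.\tag{2.4}$$

(b) *The point $x^\star$ is the only zero of $F$ in $\overline U(x_0,\rho)\cap\mathcal D^0$. In particular, it is the only zero in $\overline U(x_0,t^\star-c)$.*

(c) *If $\overline U(x_0,R)\subseteq\mathcal D$ and $\ell_0(t^\star-c+R)+\beta\le1$, then every zero of $F$ in $U(x_0,R)$ equals $x^\star$.*

*Proof.* Write $G=\mathcal A^{-1}F$ and $B(x,y)=\mathcal A^{-1}\delta F(x,y)$, so that $B(x_{-1},x_0)=I$. By (1.2), $G'(z)=B(z,z)$ and $G'$ is Lipschitz on the convex set $\mathcal D^0$. We may therefore integrate $G'$ along segments in $\mathcal D^0$. By (1.3), $\beta\le\ell_0c$ and

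$$\|I-B(x,y)\|\le\beta+\ell_0\|x-x_0\|+\ell_0\|y-x_0\|\qquad(x,y\in\mathcal D^0).\tag{2.5}$$

(a) The bound $\|x_k-x_{k-1}\|\le d_k$ holds for $k=0,1$ by (A1) and (A2). Suppose that it holds for $0\le k\le n$, where $n\ge1$. For these $k$ we have $\|x_k-x_0\|\le t_k-c$, so $x_k\in\mathcal D^0$. By (2.5),

$$\|I-B(x_{n-1},x_n)\|\le\ell_0(t_n+t_{n-1}-c)=1-(m_n+m_{n-1})<1.$$

The Neumann series shows that $B(x_{n-1},x_n)$ has an inverse of norm at most $1/(m_n+m_{n-1})$. Thus $x_{n+1}=x_n-B(x_{n-1},x_n)^{-1}G(x_n)$ is defined.

Put $z_\tau=x_{n-1}+\tau(x_n-x_{n-1})$. Since $G(x_{n-1})=-B(x_{n-2},x_{n-1})(x_n-x_{n-1})$, we have

$$G(x_n)=\int_0^1\big[G'(z_\tau)-B(x_{n-2},x_{n-1})\big](x_n-x_{n-1})\,d\tau.$$

By (1.2), the operator in brackets has norm at most $\ell(d_{n-1}+2\tau d_n)$. Hence

$$\|G(x_n)\|\le\ell(d_n+d_{n-1})\,d_n,\tag{2.6}$$

and (2.1) gives $\|x_{n+1}-x_n\|\le d_{n+1}$. This completes the induction.

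It follows that $\|x_p-x_n\|\le t_p-t_n$ for $p\ge n\ge0$. So $\{x_n\}$ converges to a point $x^\star\in\overline U(x_0,t^\star-c)$, and (2.4) holds. Letting $n\to\infty$ in (2.6) gives $F(x^\star)=0$.

(b) By (2.5), $\|I-G'(z)\|\le\beta+2\ell_0\|z-x_0\|$. Integrating along the segment between two points $x,y\in\mathcal D^0$ and using the convexity of the norm, we get

$$\big(1-\beta-\ell_0\|x-x_0\|-\ell_0\|y-x_0\|\big)\,\|x-y\|\le\|G(x)-G(y)\|.\tag{2.7}$$

Let $y\in\overline U(x_0,\rho)\cap\mathcal D^0$ be a zero of $F$, and take $x=x_n$ with $n\ge1$. Since $1-\beta\ge2\ell_0\rho$, the first factor in (2.7) is at least $\ell_0(\rho+c-t_n)=m_n$. By (2.6) and (2.3),

$$m_n\|x_n-y\|\le\ell d_n\,(d_n+d_{n-1})\le\delta m_n\,(d_n+d_{n-1}).$$

Dividing by $m_n>0$ shows that $x_n\to y$, so $y=x^\star$. The last assertion follows from $t^\star-c\le\rho$.

(c) Let $y\in U(x_0,R)\subseteq\mathcal D^0$ be a zero of $F$, and take $x=x^\star$ in (2.7). The first factor is positive and the right-hand side vanishes, so $y=x^\star$. □

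**Remark 2.5.** (1) Parts (a) and (c) contain every conclusion of [2, Theorem 2.6] except uniqueness in $\overline U(x_0,t^\star)$, which part (b) replaces. That uniqueness does hold if the condition in (c) is satisfied by some $R>t^\star$. In formula (2.38) of [2], we read the printed $F^{-1}(x_0)$ as $F'(x_0)$, in agreement with the proof given there.

(2) The two lemmas use only the inequality $\delta(\ell+\delta\ell_0)\le\ell$, which $\delta_+$ also satisfies under (C2). Take $q=\delta$ under (C1) and $q=\delta_+$ under (C2). Then $d_{n+1}\le qd_n$ for all $n\ge0$, and so

$$d_n\le q^nc,\qquad t^\star\le\frac c{1-q},\qquad t^\star-t_n\le\frac{q^{n+1}c}{1-q}.$$

This recovers the explicit bounds of [2, Lemmas 2.1 and 2.2].

(3) By (1.5), the second inequality in (2.2) is equivalent to $2\ell_0\eta\le(1-\delta)(1-\ell_0c)$. We recall criteria of this form from related work of Argyros and his coauthors (compare [5, 9]), and we claim no novelty for the criterion (2.2) itself.

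## 3. Examples

In both examples, $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$ and

$$\delta F(x,y)=\int_0^1F'(x+\tau(y-x))\,d\tau.$$

In each case $F'$ is $2$-Lipschitz and $\mathcal A=-1$. Thus (A3) holds with $\ell=\ell_0=1$, and $\delta=(\sqrt5-1)/2=0.618\ldots$

**Example 3.1** (Uniqueness fails for the radius $t^\star$). Let

$$F(x)=(x-0.53)(x-0.7),\qquad x_{-1}=0,\qquad x_0=c=0.23.$$

Then $\delta F(x,y)=x+y-1.23$, so $\mathcal A=-1$, and we take $\eta=F(x_0)=0.141$. We have $c+\eta<1$ and

$$Q=\max\left\{\frac{141}{230},\frac{371}{629}\right\}=0.613\ldots<\delta<0.626\ldots=\frac{1-c}{1+c}.$$

Hence (C1) holds with strict inequalities, and all the hypotheses of [2, Theorem 2.6] are satisfied.

The two zeros of $F$ lie at distances $0.30$ and $0.47$ from $x_0$. By Theorem 2.4(a), $t^\star-c\ge0.30$, that is, $t^\star\ge0.53$. Both zeros therefore belong to $\overline U(x_0,t^\star)$.

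**Example 3.2** (The radii in Theorem 2.4(b) are sharp). Let

$$F(x)=\big(\max\{\delta-x,0\}\big)^2,\qquad x_{-1}=0,\qquad x_0=c=\delta^3.$$

Using $\delta^2=1-\delta$ and $\delta^3=2\delta-1$, we find $\mathcal A=\delta^3-2\delta=-1$, and we take $\eta=F(x_0)=\delta^4$. Then

$$c+\eta=\delta^2,\qquad Q=\delta=\frac{1-c}{1+c},\qquad\rho=\delta^2.$$

So (C1) holds. The zeros of $F$ form the half-line $[\delta,\infty)=[x_0+\rho,\infty)$. Theorem 2.4(a) and Lemma 2.1 give

$$\rho\le|x^\star-x_0|\le t^\star-c\le\rho.$$

Thus $t^\star-c=\rho$, and every ball about $x_0$ of larger radius contains infinitely many zeros.

## 4. Conclusions

Under (A1)–(A3) and the ball condition, the convergence and error bounds of [2, Theorem 2.6] follow from the inequality $\ell d_n\le\delta m_n$ and the standard estimates for one secant step. This covers both (C1) and (C2), without recurrent functions. The same inequality gives uniqueness in $\overline U(x_0,t^\star-c)$. This radius is sharp and must replace the radius $t^\star$ in the published uniqueness statement.
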